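# Beyond the Weighted Neural Tangent Kernel: Sign Descent Is an Implicit Lasso in the Lazy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide Neural Network (NN) whose Neural Tangent Kernel (NTK) stays frozen is usually identified with a kernel machine, and is expected to share its curse of dimensionality. The Weighted NTK (WNTK) was built on the hypothesis that the optimizer is partly to blame for the gap between kernels and NNs. We show that the optimizer alone can close an exponential gap in sample complexity. We study sign descent, the memoryless case of Adam, with layer-wise learning rates that favor the output bias. We prove: i) although sign descent is steepest descent for the $\ell_\infty$ norm, its oscillations impose an $\ell_1$ penalty proportional to the learning rate, and ii) a sufficiently wide two-layer NN trained in this way learns Barron functions at the rate $\sqrt{d/n}$ under every distribution on a cube, while its NTK stays frozen. It learns every parity of $d$ bits from $O(d^5)$ samples, whereas kernel methods need $\Omega(2^d)$.

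## 1 Introduction

The NTK describes gradient descent on a wide NN as kernel regression (Jacot et al., 2018). In this lazy regime (Chizat et al., 2019) the network is a linear model on fixed features. Kernel regression needs exponentially many samples for some functions that small networks represent exactly, so the statistical advantage of NNs is commonly attributed to feature learning.

Tan et al. (2021) suggested a second explanation: the NTK describes plain gradient descent, while practitioners use optimizers such as Adam. They modeled an optimizer by a fixed learning rate for each parameter, and obtained the WNTK. Fixed learning rates only exchange one kernel for another, so the question behind their proposal remains. *Can a standard coordinate-wise optimizer, with the tangent kernel frozen, learn what no kernel method can?*

We answer this question positively for sign descent with decoupled weight decay,

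$$\theta^{t+1}=(1-\eta\lambda)\,\theta^t-\eta\,a\odot s^t,\qquad s^t=\operatorname{sign}\nabla\mathcal L(\theta^t). \tag{1}$$

Here $a$ is the weight vector of the WNTK and $\odot$ is the entry-wise product. This is AdamW (Loshchilov & Hutter, 2019) with $\beta_1=\beta_2=0$ and no stabilizing constant.

Our idea is to look at two steps at a time. With a constant learning rate, the output bias overshoots back and forth. This adds an alternating term $\pm\tau$, of order $\eta$, to every other gradient coordinate $g$. For $|g|\ne\tau$,

$$\tfrac12\big[\operatorname{sign}(g+\tau)+\operatorname{sign}(g-\tau)\big]=\operatorname{sign}(g)\,\mathbf 1\{|g|>\tau\}. \tag{2}$$

There are two ways to read this identity.

1. From the view of optimization, a parameter with a small gradient takes a step and then takes it back. Only features that correlate strongly with the residual accumulate weight.

2. From the view of statistics, $|g|\le\tau$ is the condition under which the Lasso keeps a coefficient at zero. The learning rate plays the part of the Lasso parameter.

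The true trajectory need not alternate regularly, and our proofs do not assume that it does. Our contributions are the following.

1. For linearized NNs of any architecture, under a condition on the weights $a$, the iterates of (1) satisfy a Lasso oracle inequality (**Theorem 1**). A version holds without weight decay (**Theorem 2**).

2. A wide two-layer NN trained by (1) learns the Barron class under every input distribution on a cube, with a frozen NTK (**Theorem 3**).

3. This gives an exponential separation from all kernel methods, including WNTKs whose layer-wise weights are learned from the labels (**Theorem 4**). The rate $\sqrt{d/n}$ also holds for ReLU random features on the sphere (**Theorem 5**).

4. AdamW with arbitrary $\beta_1,\beta_2$ inherits the Barron guarantee under a suitable periodic schedule (**Theorem 6**).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results for sign descent, and Section 5 treats AdamW. The Appendix contains the full proofs for Section 4.

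## 2 Related Work

Lower bounds for linear methods go back to Barron (1993). They were developed for random features and kernels by Yehudai & Shamir (2019), Kamath et al. (2020), Ghorbani et al. (2021) and Abbe et al. (2022). Bounds on the number of features hold for every optimizer. Bounds on the number of samples use the form of the kernel estimator, and these are the ones we circumvent.

Malladi et al. (2023) derived a kernel for sign descent with batch size one. Yang & Littwin (2023) derived the lazy limit of general coordinate-wise optimizers. They found a nonlinear operator in place of the kernel, still without feature learning. Our results show that this nonlinearity can have exponential statistical consequences.

It is well known that $\ell_1$ control of the coefficients avoids the curse of dimensionality. It can be imposed explicitly (Barron, 1994; Bach, 2017; see also Celentano et al., 2021), obtained by greedy coordinate selection (Rosset et al., 2004), or induced by leaving the lazy regime (Chizat & Bach, 2020; Even et al., 2023).

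The known implicit bias of sign descent and Adam points the other way. They maximize the $\ell_\infty$ margin (Gunasekar et al., 2018; Zhang et al., 2024), although for Adam this depends on the schedule (Gronich & Vardi, 2026). Closest to our work, Xie & Li (2024) identify (1) with the Frank–Wolfe method on an $\ell_\infty$ ball; see also Chen et al. (2024). Our treatment of weight decay follows their argument. The additional $\ell_1$ term is, to our knowledge, new.

Oscillations of adaptive methods have been modeled by time-averaged flows (Cohen et al., 2025), and those of sign descent by uniform noise (Benhaim et al., 2026). Our two-step estimate was suggested by the energy argument of Goles & Olivos (1980) for symmetric threshold networks.

## 3 Recap of WNTK

Let $(x_i,y_i)_{i\le n}$ be the training set. Write $\langle u,v\rangle=\frac1n\sum_i u(x_i)v(x_i)$, with norm $\|\cdot\|$, and regard the labels as a vector $y$ in this space. A linearized NN whose initial output is its output bias has the form

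$$f_\theta=\sum_{p=0}^P\theta_p\phi_p,\qquad \mathcal L(\theta)=\tfrac12\|f_\theta-y\|^2 .$$

Here $\phi_0\equiv1$ and $\theta_0$ is the output bias. For $p\ge1$, the feature $\phi_p$ is the derivative of the network with respect to its $p$-th parameter at initialization, and $\theta_p$ is the displacement of that parameter.

For weights $a_p>0$, the WNTK is $\mathcal A(x,x')=\sum_p a_p\phi_p(x)\phi_p(x')$. The NTK $\Theta$ is the case $a_p\equiv1$. Gradient descent from zero with learning rates $\eta a_p$ keeps the predictor in the span of the $n$ functions $\mathcal A(\cdot,x_i)$. If the weights are constant on each of $L$ layers, then $\mathcal A=\sum_l a_l\Theta_l$. The predictor then lies in the span of the $nL$ functions $\Theta_l(\cdot,x_i)$, however the weights are tuned.

We will use

$$h_p=|\langle\phi_p,1\rangle|,\qquad \Omega(\theta)=\sum_{p=0}^P h_p|\theta_p|,\qquad \|\theta\|_a=\max_p\frac{|\theta_p|}{a_p}.$$

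For i.i.d. samples from a distribution $\mathcal D$, the risk is $\mathcal R(f)=\frac12\mathbb E(f(x)-y)^2$. We write $[f]$ for $f$ clipped to $[-1,1]$.

## 4 Theory: Sign Descent and Lazy Training Dynamics

### 4.1 Implicit $\ell_1$ Regularization

To pass later from the linearized NN to the true one, we allow small errors in the gradient. The signs in (1) are **$\delta$-accurate** if, for all $t$ and $p$,

$$s^t_p\in\{\pm1\}\quad\text{and}\quad s^t_p\,\partial_p\mathcal L(\theta^t)\ge-\delta h_p .$$

Exact sign descent, with ties broken arbitrarily, has $\delta=0$.

**Assumptions 1–3:**

1. $|y_i|\le1$, $0<\eta\le1$ and $0\le\lambda\le1/16$. Initially $|\theta^0_0|\le1$ and $\theta_p^0=0$ for $p\ge1$.
2. $a_0=1$, and $a_p>0$ and $h_p>0$ for all $p$.
3. For every $p\ge0$, $\ \sum_{k\ge1}a_k|\langle\phi_k,\phi_p\rangle|+\lambda|\langle y,\phi_p\rangle|\le h_p/8$.

Assumption 3 says that a step of the output bias changes each gradient coordinate more than all the other steps together. For any architecture with nonzero feature means, it holds once $a_1,\dots,a_P$ and $\lambda$ are small enough. It also holds whenever

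$$\text{no feature changes sign on the training set, and }\ \max_i\sum_{p\ge1}a_p|\phi_p(x_i)|\le\tfrac1{16}. \tag{3}$$

Indeed, in that case $h_p=\langle|\phi_p|,1\rangle$, and each of the two terms in Assumption 3 is at most $h_p/16$.

**Theorem 1 (Implicit Lasso).** *Under Assumptions 1–3, let $\lambda>0$ and $\delta\le\eta\lambda$. For every $t\ge\log(1/\eta)/(\eta\lambda)$ and every $\theta$ with $\|\theta\|_a\le1/\lambda$,*

$$\mathcal L(\theta^t)+\frac\eta6\,\Omega(\theta^t)\le\mathcal L(\theta)+\eta\,\Omega(\theta)+16\eta .$$

**Proof Sketch.** The midpoints of consecutive iterates follow a thresholded update as in (2). Each movement beyond the threshold lowers the loss by a multiple of $\eta$ times its $\ell_1$ length. The exception occurs when the bias moves twice in the same direction and drags the other parameters along. We handle it by measuring all movements relative to the bias. See Appendix A.2.

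The strength of the penalty is set by $\eta$. Weight decay only determines the box of comparators, which exhausts the parameter space as $\lambda\to0$. In particular, if some $\theta$ in the box interpolates the data, then $\Omega(\theta^t)\le6\,\Omega(\theta)+96$, regardless of $n$ and $P$.

Weight decay can be removed at the price of a slower rate.

**Theorem 2 (No Weight Decay).** *For every $Q\ge1$ there are integers $T_0,T_1,\dots$, depending only on $Q$, with the following property. Under Assumptions 1–3 with $\lambda=0$, run (1) for $T_k$ steps with $\eta_k=2^{-k}$, for $k=0,\dots,K$. Let $\delta\le\min_{k\le K}\eta_k/(4T_k)$. Then, for an absolute constant $C$ and every $\theta$ with $\|\theta\|_a\le Q$, the last iterate $\hat\theta$ satisfies*

$$\mathcal L(\hat\theta)+\frac{\eta_K}6\,\Omega(\hat\theta)\le\mathcal L(\theta)+C\,(1+\Omega(\theta))\,\eta_K^{1/9}.$$

**Proof Sketch.** Up to small errors, the penalized excess loss does not increase within a stage, and at the end of the stage the penalty makes up a fixed fraction of it. Halving $\eta$ therefore contracts it. The argument resembles the analysis of the pure greedy algorithm by DeVore & Temlyakov (1996). See Appendix A.3.

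### 4.2 Separation between Lazy NN Estimators and Kernel Estimators

Let $\tilde x=(1,x)$, with coordinates indexed by $0,\dots,d$. Let $\sigma(z)=\max(z,\alpha z)$ for a fixed $\alpha\in(0,\frac12]$. For even $m$, consider

$$N(x)=b+\frac1{\sqrt m}\sum_{j=1}^m v_j\,\sigma(w_j^\top\tilde x),\qquad v_j=(-1)^j. \tag{4}$$

We use the mirrored initialization $w_{2j-1}=w_{2j}\sim\mathcal N(0,I/(d+1))$, with independent pairs and an independent $b$ uniform on $[-1,1]$. We train $b$ and all $w_j$ by (1), using the true gradient of $\frac12\|N-y\|^2$. The weights are layer-wise: $1$ for $b$, and $1/(32(d+1)\sqrt m)$ for the hidden layer. Let $N_t$ and $\Theta_t$ be the network and its NTK after $t$ steps.

Let $\mathcal B_B$ be the set of finite sums $\sum_l c_l\mathbf 1\{u_l^\top\tilde x>0\}$ with $\sum_l|c_l|\le B$. We take inputs in $[1,2]^d$, where any bounded data can be placed by an affine map. By Barron (1993, Theorem 2), the $L^2$ closure of $\mathcal B_B$ under any input distribution contains every $f(x)=\int e^{i\xi^\top x}\hat f(\xi)\,d\xi$ with

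$$|f(x_c)|+\int\|\xi\|_1|\hat f(\xi)|\,d\xi\le B,$$

where $x_c$ is the center of the cube. Below, the constants $C$ and $C_0$ depend only on $\alpha$.

**Theorem 3 (Learning Barron Functions with a Frozen Kernel).** *Let $\mathcal D$ be any distribution on $[1,2]^d\times[-1,1]$. Let $B\ge1$ and $\zeta\in(0,\frac12)$. Put $\rho_n=\sqrt{(d+\log(1/\zeta))/n}$ and suppose $C_0\rho_n\le1$.*

*i) Let $\eta=C_0\rho_n$. For all sufficiently small $\lambda>0$, every $T\ge\log(1/\eta)/(\eta\lambda)$, and all sufficiently large $m$, with probability at least $1-\zeta$,*

$$\mathcal R([N_T])\le\inf_{f\in\mathcal B_B}\mathcal R(f)+CB\rho_n .$$

*ii) Let $\lambda=0$. Use the schedule of Theorem 2, of total length $T$, with $Q$ sufficiently large and $\eta_K\in[C_0\rho_n,2C_0\rho_n)$. For all sufficiently large $m$, the same conclusion holds with $CB\rho_n^{1/9}$ in place of $CB\rho_n$.*

*iii) In both cases, for all $x,x'\in[1,2]^d$, $\ \max_{t\le T}|\Theta_t(x,x')-\Theta_0(x,x')|\to0$ in probability as $m\to\infty$.*

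The thresholds for $\lambda$ and $Q$ may depend on $\mathcal D,B,n,\zeta$, and the threshold for $m$ also on $\lambda$ and $T$. The learning rate does not depend on $B$ or $\mathcal D$. The rate in i) is the one Barron (1994) obtained, up to a logarithm, for penalized least squares over fully adjustable networks.

**Proof Sketch.** Almost all neurons keep their activation patterns, and their parameters follow (1) for a linear model with $\delta$-accurate signs. Each half-space is represented by a small but fixed fraction of these neurons. This gives a comparator with $\Omega\le3B$. The penalty on the left of Theorem 1 then pays for the generalization gap. See Appendix A.4.

For the next result, let $x$ be uniform on $\{1,2\}^d$ and $y=\chi_S(x)=(-1)^{\sum_{k\in S}x_k}$, with $S$ unknown. An estimator has **dimension $\ell$** if its output lies in the span of $\ell$ functions chosen without access to the labels. Kernel methods have dimension $n$. WNTK regression with learned layer-wise weights, as in Algorithm 1 of Tan et al. (2021), has dimension $nL$.

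**Theorem 4 (Exponential Separation).** *Let $\varepsilon\in(0,\frac12)$.*

*i) There are $n=O(d^5/\varepsilon^2)$ and $1/\lambda,T,m\le(2d/\varepsilon)^{Cd}$, independent of $S$, such that the network of Theorem 3 i) has $\mathcal R(N_T)\le\varepsilon$ with probability at least $0.99$, for every $S$. Every estimator of dimension $\ell$ has expected risk at least $\frac12(1-\ell/2^d)$ for some $S$.*

*ii) Suppose $|S|=1$. Sign descent on $f_\theta(x)=\theta_0+\sum_k\theta_kx_k$, with $a_k=1/(32d)$, $\lambda=1/(64d)$ and $\eta=\varepsilon/46$, reaches risk $\varepsilon$ with probability at least $0.99$. It uses $O(\varepsilon^{-2}\log(2d))$ samples and $O(d\varepsilon^{-1}\log(1/\varepsilon))$ steps. Every estimator of dimension $\ell$ has expected risk at least $\frac12(1-\ell/d)$ for some such $S$.*

The proof is in Appendix A.5. No clipping is used here, and the separation in ii) is achieved in polynomial time.

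The exponential cost in i) is unavoidable for the linearization of (4). That model has dimension $m(d+1)+1$, so its width must be exponential. Moreover, after $T$ steps,

$$|\mathbb E f_\theta\chi_S|\le(T+1)\sum_pa_p|\mathbb E\phi_p\chi_S|.$$

By Parseval's identity, the average of the right side over $S$ is at most $\frac{17}{16}(T+1)2^{-d/2}$. Hence $T$ must be exponential too.

The leaky activation and the positive inputs serve to keep the features away from zero for every distribution. Neither is needed in the spherical setting of Ghorbani et al. (2021), where rotation-invariant kernel regression with polynomially many samples learns only polynomials of bounded degree.

**Theorem 5 (ReLU Random Features).** *Let $x$ be uniform on the sphere of radius $\sqrt d$, with $d\ge2$, and let $|y|\le1$. Let $\phi_j(x)=(w_j^\top x+b_j)_+/\sqrt m$, with $(w_j,b_j)$ i.i.d. uniform on $S^{d-1}\times[-1,1]$, and let $a_j=1/(32\sqrt m)$. Let $f^*=c_0+\sum_{l\ge1}c_l(u_l^\top x+b_l^*)_+$ be a finite sum with $(u_l,b_l^*)\in S^{d-1}\times[-1,1]$ and $\sum_{l\ge0}|c_l|\le B$, where $B\ge1$. Run (1) from zero with $\eta=C_0\sqrt{d/n}\le1$, and with $\lambda,T,m$ as in Theorem 3 i). Then with probability at least $0.99$,*

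$$\mathcal R([f_{\theta^T}])\le\mathcal R(f^*)+CB^2\sqrt{d/n}.$$

The proof is in Appendix A.6.

## 5 Algorithm: AdamW with Pauses

Let $\hat\mu$ and $\hat\nu$ be the bias-corrected moving averages of the gradient and of its square, with parameters $\beta_1,\beta_2\in[0,1)$. AdamW updates

$$\theta\leftarrow(1-\eta_t\lambda)\theta-\eta_t\,a\odot\frac{\hat\mu}{\sqrt{\hat\nu}+\epsilon_{\rm A}} .$$

With a constant learning rate, memory destroys the exact cancellation in (2). If a gradient coordinate alternates between $g+\tau$ and $g-\tau$, and $\epsilon_{\rm A}=0$, the mean normalized step in the steady state has slope

$$\frac1\tau\Big(1-\frac{1-\beta_1}{1+\beta_1}\cdot\frac{1-\beta_2}{1+\beta_2}\Big)$$

at $g=0$. This vanishes only for $\beta_1=\beta_2=0$. A periodic schedule restores the cancellation: take $\eta_t=\eta$ at every $H$-th step, and $\eta_t=0$ otherwise.

**Theorem 6 (AdamW).** *Fix $\beta_1,\beta_2\in[0,1)$ and $\eta,\lambda,T,m$ as in Theorem 3 i). As $H\to\infty$ and $\epsilon_{\rm A}\to0$, the parameters of (4) after $HT$ steps of AdamW converge almost surely to those after $T$ steps of (1). Hence, for large $H$ and small $\epsilon_{\rm A}$, the bound of Theorem 3 i) holds for AdamW with probability at least $1-2\zeta$ and with $2C$ in place of $C$.*

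**Proof.** There are finitely many possible sign histories of length at most $T$. For a fixed history, the parameters at step $t$ equal $(1-\eta\lambda)^t$ times their initial values plus a constant. Almost surely, therefore, no pre-activation on the training set is zero.

For a fixed history and fixed initial hidden weights, each gradient coordinate is affine in the initial $b$. Its slope is $(1-\eta\lambda)^t\langle1,\partial_pN\rangle$, which is nonzero because $\partial_pN$ has a constant sign and never vanishes. So almost surely, at every iterate of (1), the gradient is continuous and has no zero coordinate.

During a block of $H$ steps of AdamW the gradient is a constant vector $g$. Earlier gradients have total weight $O(\max(\beta_1,\beta_2)^H)$ in the averages, so $\hat\mu-g\to0$ and $\hat\nu-g^2\to0$ at the end of the block. By induction over the $T$ blocks, each update converges to the corresponding update of (1). The risk is continuous in the parameters, which gives the last claim. ∎

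The schedule is artificial. It shows that the kernel lower bounds on sample size cannot extend to lazy AdamW with arbitrary schedules, for any momentum parameters.

## 6 Conclusion

The WNTK was motivated by the idea that the optimizer accounts for part of the gap between kernels and NNs. We have proved that it can account for an exponential gap in sample complexity, through an effect that fixed or layer-wise weights cannot express. The oscillations of sign descent select features among those present at initialization, so a frozen tangent kernel does not imply the sample complexity of a kernel method.

Our results concern full-batch training with the square loss and a dominant output bias. The statistical applications train one layer together with that bias. Whether Adam with momentum and a constant learning rate also escapes the kernel bounds remains open.

## References

Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. The merged-staircase property. *COLT*, 2022.

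Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

Barron, A. R. Approximation and estimation bounds for artificial neural networks. *Machine Learning*, 1994.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities. *JMLR*, 2002.

Benhaim, A., Bach, F., and Kunstner, F. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

Celentano, M., Misiakiewicz, T., and Montanari, A. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.

Chen, L., Liu, B., Liang, K., and Liu, Q. Lion secretly solves a constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

Chizat, L. and Bach, F. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.

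Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.

Cohen, J., Damian, A., Talwalkar, A., Kolter, J. Z., and Lee, J. D. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

DeVore, R. A. and Temlyakov, V. N. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.

Even, M., Pesme, S., Gunasekar, S., and Flammarion, N. (S)GD over diagonal linear networks. arXiv:2302.08982, 2023.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

Goles, E. and Olivos, J. Periodic behaviour of generalized threshold functions. *Discrete Math.*, 1980.

Gronich, E. and Vardi, G. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

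Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel. *NeurIPS*, 2018.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough. *COLT*, 2020.

Loshchilov, I. and Hutter, F. Decoupled weight decay regularization. *ICLR*, 2019.

Malladi, S., Wettig, A., Yu, D., Chen, D., and Arora, S. A kernel-based view of language model fine-tuning. *ICML*, 2023.

Rosset, S., Zhu, J., and Hastie, T. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 2004.

Tan, L., Wu, S., and Huang, X. Weighted neural tangent kernel: A generalized and improved network-induced kernel. arXiv preprint, 2021.

Xie, S. and Li, Z. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454, 2024.

Yang, G. and Littwin, E. Tensor programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

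Yehudai, G. and Shamir, O. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

Zhang, C., Zou, D., and Cao, Y. The implicit bias of Adam on separable data. arXiv:2406.10650, 2024.

## A Appendix

### A.1 Notations

Negating $(\phi_p,\theta_p,s_p)$ for one $p\ge1$ changes nothing, so we assume $\langle\phi_p,1\rangle=h_p$. In both Theorems 1 and 2 we have $\delta\le\eta/4$. Put

$$\gamma=\eta\lambda,\qquad q=1-\gamma,\qquad r^t=f_{\theta^t}-y,\qquad g_p^t=\langle r^t,\phi_p\rangle .$$

Let $\bar\theta^t=(\theta^t+\theta^{t+1})/2$ be the midpoint, with residual $\bar r^t$. Define the seminorm

$$\Gamma(\theta)=\sum_{p\ge1}h_p|\theta_p-a_p\theta_0| .$$

Assumption 3 with $p=0$ gives $\sum_{p\ge1}a_ph_p\le\frac18$. For general $p$ it gives $\sum_{k\ge0}a_k|\langle\phi_k,\phi_p\rangle|\le\frac98h_p$. Consequently

$$\Omega(\theta)\le\tfrac98\|\theta\|_a,\qquad\|f_\theta\|\le\tfrac98\|\theta\|_a,\qquad\Gamma(\theta)\le\tfrac14\|\theta\|_a. \tag{5}$$

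With $u^t=\sum_pa_ps_p^t\phi_p$, the update reads $r^{t+1}=qr^t-\eta u^t-\gamma y$. Hence, by Assumption 3,

$$g_p^{t+1}=qg_p^t-D_p^t,\qquad D_p^t=\langle\eta u^t+\gamma y,\phi_p\rangle,\qquad \tfrac78\eta h_p\le s_0^tD_p^t\le\tfrac98\eta h_p. \tag{6}$$

We claim that every iterate and every midpoint satisfies

$$\Omega(\theta)\le2\Gamma(\theta)+3. \tag{7}$$

First, $|g_0^t|\le2$ by induction. This holds initially. If $s_0^t=1$, then $g_0^t\in[-\delta,2]$, so $g_0^{t+1}\in[-\delta-\frac98\eta,2]\subset[-2,2]$. The case $s_0^t=-1$ is symmetric. Thus $|\langle f_\theta,1\rangle|\le3$ at iterates and midpoints.

Next, let $A=\sum_{p\ge0}a_ph_p$. Then $|\langle f_\theta,1\rangle-A\theta_0|\le\Gamma(\theta)$ and $\Omega(\theta)\le A|\theta_0|+\Gamma(\theta)$. These imply (7).

Finally, put

$$E_t=\sum_pa_p\big(q|\langle\bar r^t,\phi_p\rangle|-\eta h_p\big)_+ .$$

Directly from this definition, for every $\theta$,

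$$q|\langle\bar r^t,f_\theta\rangle|\le\eta\,\Omega(\theta)+\|\theta\|_aE_t. \tag{8}$$

### A.2 Proof of Theorem 1

**Lemma 1 (Two-Step Descent).** *Under Assumptions 1–3, let $\delta\le\eta/4$, and let steps $t$ and $t+1$ both use the learning rate $\eta$. Then*

$$\mathcal L(\bar\theta^{t+1})+\tfrac{3\eta}8\,\Gamma(\bar\theta^{t+1}-q\bar\theta^t)+\eta E_t\le\mathcal L(q\bar\theta^t)+3\eta\gamma+2\eta\delta .$$

**Proof.** By the symmetry $(y,\theta,s)\mapsto-(y,\theta,s)$, assume $s_0^t=1$. Write $u=u^t$ and $D_p=D_p^t>0$. Let

$$z=\frac{s^t+s^{t+1}}2,\qquad G_p=q\langle\bar r^t,\phi_p\rangle,\qquad\delta'=\delta+\tfrac9{16}\gamma\eta<\tfrac3{10}\eta .$$

Then $\bar\theta^{t+1}=q\bar\theta^t-\eta\,a\odot z$.

*Step 1: thresholding.* By (6),

$$G_p=\tfrac{1+q}2\,g_p^{t+1}+\tfrac12D_p=q\Big(\tfrac{1+q}2\,g_p^t-\tfrac12D_p\Big).$$

Since the signs are $\delta$-accurate and $\gamma D_p/2\le\frac9{16}\gamma\eta h_p$, it follows that

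$$s_p^{t+1}\big(G_p-\tfrac12D_p\big)\ge-\delta'h_p,\qquad s_p^t\big(G_p+\tfrac12D_p\big)\ge-\delta'h_p .$$

The pattern $(s_p^t,s_p^{t+1})=(-1,1)$ would force $D_p\le2\delta'h_p$, contradicting (6). So if $z_p=0$, then $s_p^t=1$ and $|G_p|\le D_p/2+\delta'h_p\le\eta h_p$. If $z_p\ne0$, then $z_pG_p=|G_p|\ge D_p/2-\delta'h_p>0$. Since $D_p/2\le\eta h_p$, both cases give

$$z_pG_p\ge|z_p|\big(\tfrac12D_p-\delta'h_p\big)+(|G_p|-\eta h_p)_+ . \tag{9}$$

*Step 2: expanding the loss.* Let $Z=\sum_pa_pz_p\phi_p$ and $Z^+=\sum_pa_p|z_p|\phi_p$. Both have norm at most $\frac98$ by (5). The residual of $q\bar\theta^t$ is $q\bar r^t-\gamma y$, so

$$\mathcal L(\bar\theta^{t+1})=\mathcal L(q\bar\theta^t)-\eta\sum_pa_pz_pG_p+\eta\gamma\langle y,Z\rangle+\tfrac{\eta^2}2\|Z\|^2 .$$

Insert (9), and use $\sum_pa_p|z_p|D_p=\langle\eta u+\gamma y,Z^+\rangle$. This yields

$$\mathcal L(\bar\theta^{t+1})+\eta E_t\le\mathcal L(q\bar\theta^t)-\tfrac{\eta^2}2\big(\langle u,Z^+\rangle-\|Z\|^2\big)+\tfrac{27}{16}\eta\gamma+\tfrac98\eta\delta' .$$

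The last two terms sum to at most $3\eta\gamma+2\eta\delta$. It remains to show

$$\langle u,Z^+\rangle-\|Z\|^2\ge\tfrac34\,\Gamma(a\odot z),\qquad\text{where }\ \Gamma(a\odot z)=\sum_{p\ge1}a_ph_p|z_p-z_0| .$$

*Step 3: the bias reverses, $z_0=0$.* Assumption 3 gives $\langle u,\phi_p\rangle\ge\frac78h_p$, so $\langle u,Z^+\rangle\ge\frac78\Gamma(a\odot z)$. Since $Z$ has no $\phi_0$ term, it also gives $|\langle Z,\phi_p\rangle|\le\frac18h_p$. Hence $\|Z\|^2\le\frac18\Gamma(a\odot z)$, as required.

*Step 4: the bias repeats, $z_0=1$.* Let $U_j=\sum_{p:z_p=j}a_p\phi_p$ for $j\in\{-1,0,1\}$. By Step 1, $u=Z+U_0$. Also $Z^+-Z=2U_{-1}$. Therefore

$$\langle u,Z^+\rangle-\|Z\|^2=2\langle Z,U_{-1}\rangle+\langle Z^+,U_0\rangle .$$

Both $Z$ and $Z^+$ contain $\phi_0$ with coefficient $1$. By Assumption 3, their inner products with each $\phi_p$ are at least $\frac78h_p$. The right side is thus at least

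$$\tfrac78\Big(2\sum_{z_p=-1}a_ph_p+\sum_{z_p=0}a_ph_p\Big)=\tfrac78\,\Gamma(a\odot z).\qquad∎$$

**Proof of the theorem.** Fix $\theta$ with $\|\theta\|_a\le1/\lambda$, and let $r=f_\theta-y$. Expanding the squares gives

$$\mathcal L(q\bar\theta^t)=\tfrac12\|q\bar r^t+\gamma r\|^2-\gamma q\langle\bar r^t,f_\theta\rangle+\tfrac{\gamma^2}2\big(\|y\|^2-\|r\|^2\big).$$

By convexity, (8) and $\gamma\|\theta\|_a\le\eta$,

$$\mathcal L(q\bar\theta^t)\le q\mathcal L(\bar\theta^t)+\gamma\mathcal L(\theta)+\gamma\eta\,\Omega(\theta)+\eta E_t+\gamma^2/2 .$$

Let $F_t=\mathcal L(\bar\theta^t)+\frac{3\eta}8\Gamma(\bar\theta^t)$. Combine the last display with Lemma 1, the triangle inequality for $\Gamma$, and $\delta\le\gamma\le\eta/16$. The terms $\eta E_t$ cancel, leaving

$$F_{t+1}\le qF_t+\gamma\Big(\mathcal L(\theta)+\eta\,\Omega(\theta)+\big(5+\tfrac1{32}\big)\eta\Big).$$

Since $\|\bar\theta^0\|_a\le\frac32$, (5) gives $F_0\le4$. For the stated $t$ we have $q^t\le\eta$. Iterating the recursion and applying (7),

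$$\mathcal L(\bar\theta^t)+\tfrac\eta6\,\Omega(\bar\theta^t)\le F_t+\tfrac\eta2\le\mathcal L(\theta)+\eta\,\Omega(\theta)+10\eta .$$

The choice $\theta=0$ shows that $\|\bar r^t\|\le\sqrt{21}$. By induction $\lambda\|\theta^t\|_a\le1$, so $\|\theta^t-\bar\theta^t\|_a\le\eta$. By (5), replacing $\bar\theta^t$ with $\theta^t$ raises the left side by at most $(\frac98\sqrt{21}+\frac{81}{128}+\frac3{16})\eta\le6\eta$. ∎

### A.3 Proof of Theorem 2

Define $A_k=Q+2+\sum_{j<k}T_j$, and recursively choose $T_k$ so that

$$\sum_{t=0}^{T_k-2}\frac1{A_k+t}\ge\frac{33}{\eta_k^2}.$$

Fix $\theta$ with $\|\theta\|_a\le Q$, and let $B=1+\Omega(\theta)$. If $\theta^{(k)}$ is the iterate at the start of stage $k$, put

$$W_k=\mathcal L(\theta^{(k)})-\mathcal L(\theta)+\tfrac{3\eta_k}8\,\Gamma(\theta^{(k)}).$$

Within stage $k$, count time from zero and write $\eta=\eta_k$. Summing Lemma 1 with $\gamma=0$ gives, for $0\le t'\le t<T_k$,

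$$\mathcal L(\bar\theta^t)+\tfrac{3\eta}8\,\Gamma(\bar\theta^t-\bar\theta^{t'})+\eta\sum_{j=t'}^{t-1}E_j\le\mathcal L(\bar\theta^{t'})+\eta^2/2. \tag{10}$$

An iterate and an adjacent midpoint are at $\|\cdot\|_a$-distance $\eta/2$. By (5) and (10), the residual norm grows by at most $3\eta_k$ during stage $k$. It starts at no more than $2$, so it never exceeds $8$. Passing between an iterate and an adjacent midpoint therefore changes $\mathcal L$ and $\Gamma$ by $O(\eta)$.

Write $\Delta_t=\mathcal L(\bar\theta^t)-\mathcal L(\theta)$. Then (10) implies

$$\Delta_t+\tfrac{3\eta}8\,\Gamma(\bar\theta^t)\le W_k+C\eta\quad(t<T_k),\qquad\eta\sum_{t=0}^{T_k-2}E_t\le33. \tag{11}$$

By the choice of $T_k$, some $t$ has $(A_k+t)E_t\le\eta$. Also $\|\bar\theta^t-\theta\|_a\le A_k+t$. For this $t$, convexity, (8) and (7) give

$$\Delta_t\le\langle\bar r^t,f_{\bar\theta^t-\theta}\rangle\le2\eta\,\Gamma(\bar\theta^t)+\eta\,(\Omega(\theta)+4).$$

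Eliminating $\Gamma$ by (11) gives $\Delta_t\le\frac{16}{19}W_k+CB\eta$. By (10), this bound persists to the end of the stage.

Let $\Delta=\mathcal L(\theta^{(k+1)})-\mathcal L(\theta)$. We have shown

$$\Delta\le\tfrac{16}{19}W_k+CB\eta_k,\qquad\Delta+\tfrac{3\eta_k}8\,\Gamma(\theta^{(k+1)})\le W_k+C\eta_k. \tag{12}$$

The average of these inequalities is $W_{k+1}\le\frac{35}{38}W_k+CB\,2^{-k}$. Since $W_0\le3$ and $\frac12<\frac{35}{38}<2^{-1/9}$, we obtain $W_K\le CB\eta_K^{1/9}$. The second inequality in (12) with $k=K$, together with (7), finishes the proof. ∎

### A.4 Proof of Theorem 3

We first record a standard consequence of Rademacher calculus (Bartlett & Mendelson, 2002).

**Lemma 2 (Uniform Convergence).** *Let $|y|\le1$. Let $\Psi$ be a class of functions with $\mathbb E\sup_{\psi\in\Psi}|\frac1n\sum_i\epsilon_i\psi(x_i)|\le C\sqrt{V/n}$, where $V\ge1$ and the $\epsilon_i$ are independent uniform signs. Put $\rho=\sqrt{(V+\log(1/\zeta))/n}$. Each of the following holds with probability at least $1-\zeta/4$, simultaneously for all finite sums $f=\sum_jc_j\psi_j$ with $\psi_j\in\Psi$.*

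*a) $\mathcal R([f])\le\frac12\|f-y\|^2+C'\rho\,(1+\sum_j|c_j|)$.*

*b) If $|\psi|\le2$ on $\Psi$ and $M\ge1$ is fixed, then $\mathcal R(f)\le\frac12\|f-y\|^2+C'M^2\rho$ whenever $\sum_j|c_j|\le M$.*

**Proof.** The sums with $\sum_j|c_j|\le M$ have Rademacher complexity at most $CM\sqrt{V/n}$. The clipped loss is $2$-Lipschitz and takes values in $[0,2]$. Symmetrization, contraction and McDiarmid's inequality bound its generalization gap by

$$O\Big(M\sqrt{V/n}+\sqrt{(M+\log(1/\zeta))/n}\Big)=O(M\rho),$$

except with probability $2^{-M}\zeta/4$. A union bound over integers $M\ge1$ proves a), since clipping does not increase the training loss. For b), apply the same inequalities for a single $M$. The loss is then $O(M)$-Lipschitz and bounded by $O(M^2)$. ∎

**Proof of the theorem.** In case ii), set $q=1$. We use the convention $\sigma'(0)=\alpha$.

*Step 1: linearization.* Write $w_j^t=q^tw_j^0+\theta_j^t$ with $\theta_j^t\in\mathbb R^{d+1}$, and let $\theta_0^t=b^t$. Then $\theta^t$ obeys the recursion in (1), driven by the signs of the true gradient. For $t\le T$ and $x\in[1,2]^d$,

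$$|\tilde x^\top\theta_j^t|\le T/(16\sqrt m).$$

Call neuron $j$ *stable at $x$* if $q^T|\tilde x^\top w_j^0|>T/(16\sqrt m)$. Its pre-activation at $x$ then keeps its sign up to time $T$. Let $J$ be the set of neurons stable at all training inputs. Let $\pi(x)$ be the fraction of neurons that are outside $J$ or unstable at $x$. Each initial pre-activation is centered Gaussian with variance at least $1$, so

$$\mathbb E\,\pi(x)\le(n+1)\,Tq^{-T}/(16\sqrt m). \tag{13}$$

The NTK is

$$\Theta_t(x,x')=1+\frac{\tilde x^\top\tilde x'}m\sum_j\sigma'(\tilde x^\top w_j^t)\,\sigma'(\tilde x'^\top w_j^t).$$

It changes by at most $4(d+1)(\pi(x)+\pi(x'))$, which proves iii).

Let $f_\theta$ be the linear model with features $\phi_0=1$ and

$$\phi_{jk}(x)=v_j\,\sigma'(\tilde x^\top w_j^0)\,\tilde x_k/\sqrt m,\qquad j\in J,\quad 0\le k\le d .$$

Each $\phi_{jk}$ has a constant sign and absolute value in $[\alpha/\sqrt m,2/\sqrt m]$. Hence (3) and Assumptions 1–3 hold.

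The activation is positively homogeneous, and $\sum_jv_j\sigma(\tilde x^\top w_j^0)=0$ by the mirrored initialization. After this zero sum is subtracted with the factor $q^t/\sqrt m$, a neuron in $J$ that is stable at $x$ contributes equally to $N_t(x)$ and $f_{\theta^t}(x)$. Any other neuron contributes at most $T/(16m)$ to their difference. Thus

$$|N_t(x)-f_{\theta^t}(x)|\le T\pi(x)/16. \tag{14}$$

For the bias and for the coordinates of neurons in $J$, the true gradient is $\langle N_t-y,\phi_p\rangle$. By (14), the signs are $\delta$-accurate for the linear model, with $\delta=T(m-|J|)/(16m)$. By (13), both $\delta$ and $\|N_T-f_{\theta^T}\|_{L^2(\mathcal D)}$ tend to zero in probability as $m\to\infty$.

*Step 2: a comparator.* We may assume $B\rho_n\le1$, since the clipped risk never exceeds $2$. Choose $f^*=\sum_lc_l\mathbf 1\{u_l^\top\tilde x>0\}\in\mathcal B_B$, with unit vectors $u_l$, whose risk is within $\rho_n$ of the infimum. Its loss lies in $[0,2B^2]$ and has mean at most $2$, hence variance at most $4B^2$. By Bernstein's inequality, with probability at least $1-\zeta/4$,

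$$\tfrac12\|f^*-y\|^2\le\mathcal R(f^*)+CB\rho_n. \tag{15}$$

The slabs $\{0<u_l^\top\tilde x\le3\tau\}$ decrease to the empty set as $\tau\downarrow0$. Fix $\tau>0$ such that they contain no training input with probability at least $1-\zeta/4$.

Let $\mathcal U_l$ be the ball with center $u_l-2\tau e_0$ and radius $\tau/(2\sqrt{d+1})$, where $e_0=(1,0,\dots,0)$. For $w\in\mathcal U_l$,

$$u_l^\top\tilde x-3\tau\le w^\top\tilde x\le u_l^\top\tilde x-\tau .$$

So $w$ and $u_l$ define the same half-space on the training set.

Let $\omega>0$ be the least probability of these balls under the initialization, and let $J_l=\{j\in J:w_j^0\in\mathcal U_l\}$. By (13) and the law of large numbers, $|J_l|\ge\omega m/2$ for all $l$, with probability tending to one. Define

$$\theta^*_0=-\frac\alpha{1-\alpha}\sum_lc_l,\qquad\theta^*_{j0}=\frac{v_j\sqrt m}{1-\alpha}\sum_{l:\,j\in J_l}\frac{c_l}{|J_l|},$$

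and set all other coordinates to zero. Since $\sigma'(z)=\alpha+(1-\alpha)\mathbf 1\{z>0\}$, we have $f_{\theta^*}=f^*$ on the training set. Moreover,

$$\Omega(\theta^*)\le3B,\qquad\|\theta^*\|_a\le128(d+1)B/\omega. \tag{16}$$

The last bound does not depend on $m$. Take $1/\lambda$ in case i), or $Q$ in case ii), to be at least this large.

*Step 3: generalization.* Let $\Psi$ consist of the constant $1$ and all functions $\tilde x_k\sigma'(w^\top\tilde x)$. Half-spaces have VC dimension $d+1$. By Haussler (1995), the empirical $L^2$ covering number of $\Psi$ at scale $s\le2$ is at most $(d+2)(C/s)^{Cd}$. Dudley's entropy integral then verifies the hypothesis of Lemma 2 with $V=d$.

Every $f_\theta$ is a combination of elements of $\Psi$ whose absolute coefficients sum to at most $\Omega(\theta)/\alpha$. Take $C_0=6C'/\alpha$. In case i), Lemma 2 a), Theorem 1 and (16) give

$$\mathcal R([f_{\theta^T}])\le\mathcal L(\theta^T)+\tfrac\eta6\,\Omega(\theta^T)+C'\rho_n\le\tfrac12\|f^*-y\|^2+(3B+16)\eta+C'\rho_n .$$

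Now apply (15), and replace $f_{\theta^T}$ by $N_T$ using Step 1. Three of the events used fail with probability at most $\zeta/4$ each. The others fail with probability tending to zero as $m\to\infty$. This proves i). Using Theorem 2 in place of Theorem 1 proves ii). ∎

### A.5 Proof of Theorem 4

*Lower bounds.* This is the usual dimension argument. Let $\Pi$ be the orthogonal projection in $L^2(\{1,2\}^d)$ onto the span used by the estimator. Its distribution does not depend on $S$. The parities are orthonormal, so $\sum_S\|\Pi\chi_S\|_{L^2}^2\le\ell$. The risk is at least $\frac12(1-\|\Pi\chi_S\|_{L^2}^2)$. Average over all $2^d$ sets for i), and over the $d$ singletons for ii).

*Upper bound in i).* The parity $\chi_S$ equals $\pm1$ plus a combination, with coefficients $\pm2$, of the indicators of

$$\Big\{\sum_{k\in S}x_k>j+\tfrac12\Big\},\qquad|S|\le j<2|S|.$$

Hence $\chi_S\in\mathcal B_B$ with $B=2d+1$. The unit normals satisfy $|u_l^\top\tilde x|\ge1/(6d)$ on $\{1,2\}^d$.

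Repeat Appendix A.4 with $f^*=\chi_S$, $\zeta=0.01$ and $\tau=1/(20d)$. The slabs contain no point of $\{1,2\}^d$. The balls $\mathcal U_l$ lie within distance $2$ of the origin and have radius $1/(40d\sqrt{d+1})$. So $\omega\ge(2d)^{-Cd}$, uniformly in $S$, and a common value $1/\lambda\le(2d)^{Cd}$ dominates the bound in (16).

Since $\mathcal L(\theta^*)=0$, Theorem 1 gives $\mathcal L(\theta^T)\le19B\eta$ and $\Omega(\theta^T)\le114B$. Lemma 2 b) yields $\mathcal R(f_{\theta^T})\le CB^2\sqrt{d/n}$. This is at most $\varepsilon/4$ for a suitable $n=O(d^5/\varepsilon^2)$.

Take $T=\lceil\log(1/\eta)/(\eta\lambda)\rceil$, so that $q^{-T}\le2\eta^{-2}$. The width must ensure

$$\delta\le\eta\lambda,\qquad|J_l|\ge\omega m/2\ \text{ for all } l,\qquad\|N_T-f_{\theta^T}\|_{L^2}^2\le\varepsilon/2 .$$

By (13), (14) and the inequalities of Markov and Chebyshev, a width polynomial in $n,T,1/\eta,1/\lambda,1/\omega,1/\varepsilon$ achieves this with probability at least $1-\zeta/4$. Such a width is at most $(2d/\varepsilon)^{Cd}$. Then $\mathcal R(N_T)\le2\mathcal R(f_{\theta^T})+\varepsilon/2\le\varepsilon$.

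*Upper bound in ii).* Start from $\theta^0=0$. Condition (3) holds, and $1\le h_p\le2$. The target $\chi_{\{k\}}=2x_k-3$ is represented by a vector $\theta^*$ with $\Omega(\theta^*)\le7$ and $\|\theta^*\|_a=64d=1/\lambda$. After $\lceil64d\log(1/\eta)/\eta\rceil$ steps, Theorem 1 gives

$$\mathcal L(\theta^t)\le23\eta=\varepsilon/2,\qquad\|\theta^t\|_1\le\Omega(\theta^t)\le138 .$$

Apply Lemma 2 b) to the finite class $\{1,x_1,\dots,x_d\}$, for which $V=\log(2d+2)$. ∎

### A.6 Proof of Theorem 5

Let $\Psi$ consist of $1$ and all functions $(w^\top x+b)_+$ with $(w,b)\in S^{d-1}\times[-1,1]$. By contraction, its Rademacher complexity is $O(\sqrt{d/n})$.

The population mean of each $\psi\in\Psi$ lies in $[2\kappa,2]$, where $2\kappa=\inf_{d\ge2}\mathbb E(x_1-1)_+$. We have $\kappa>0$, because each term is positive and the terms converge to the positive Gaussian value. Since $\sqrt{d/n}\le1/C_0$, symmetrization and Markov's inequality show that, for large $C_0$, all empirical means lie in $[\kappa,3]$ with probability at least $0.999$.

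For each training input, $\frac1m\sum_j(w_j^\top x_i+b_j)_+$ converges to a limit that is at most $1$. Hence (3) holds with probability tending to one as $m\to\infty$.

Define $\theta^*$ by setting $\theta_0^*=c_0$ and spreading each $c_l\sqrt m$ evenly over the neurons within distance $1/n$ of $(u_l,b_l^*)$. These neurons form a positive limiting fraction of all neurons. Thus, with probability tending to one, $\|\theta^*\|_a$ is bounded independently of $m$. Also $\Omega(\theta^*)\le3B$ and $\sup_x|f_{\theta^*}-f^*|\le B(\sqrt d+1)/n$.

Since $\mathbb E(f^*-y)^4\le CB^4$, Chebyshev's inequality and this uniform bound give

$$\mathcal L(\theta^*)\le\mathcal R(f^*)+CB^2\sqrt{d/n}$$

with probability at least $0.999$.

The absolute coefficients of $f_\theta$ in $\Psi$ sum to at most $\Omega(\theta)/\kappa$. For large $C_0$, Lemma 2 a) with $\zeta=0.01$ and Theorem 1 with $\delta=0$ therefore give

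$$\mathcal R([f_{\theta^T}])\le\mathcal L(\theta^T)+\tfrac\eta6\,\Omega(\theta^T)+C\sqrt{d/n}\le\mathcal R(f^*)+CB^2\sqrt{d/n}.\qquad∎$$
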